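# The Price of Eliminating Braess' Paradoxes in Coupled Power and Transportation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When electric vehicles couple a road network to a power grid, expanding either network can raise the cost of either one. Mou and Qin gave three system-optimal pricing policies, each removing some of these Braess' paradoxes. We determine what it takes to remove all of them, for affine travel costs and DC dispatch with quadratic generation costs. Consider a policy that sees the grid only through the prices at the chargers and routes vehicles efficiently given their charging loads. It eliminates every paradox on every grid only if link flows do not respond to the grid. If link flows determine the charging loads, it succeeds exactly when it freezes those loads. For nonnegative generation cost, we then find the best worst-case efficiency over all policies, including fully informed ones. If each road capacity varies within a factor $\kappa$, elimination costs exactly the factor $(1+\kappa)^2/(4\kappa)$, measured against the optimum on the unexpanded grid. For expansions of any size there is a sharp threshold. Every cost increase can be held to half of the optimal pre-expansion cost while total cost stays within $9/8$ of the optimum. No smaller fraction is compatible with any finite worst-case factor.

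## I. Introduction

In a road network, Braess' paradox (BP) [2] has a complete remedy. Marginal-cost tolls induce the optimal flow [3], and the optimal cost cannot rise when capacity is added. Removing the paradox and restoring efficiency are achieved together.

Electrified transportation is different. Mou and Qin [1] showed that expanding a road or a power line can increase travel cost, generation cost, or their sum. Each of their three system-optimal pricing policies is guaranteed to remove some of these six types, but none is guaranteed to remove all. Their static prices address all six locally, when a search over critical regions succeeds.

The remaining paradoxes matter because the two costs fall on different parties: a grid project can impose a loss on travelers, and a road project on the grid. We therefore ask: *Which pricing policies eliminate every BP, and how much efficiency must be given up?*

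### A. Contributions and Paper Organization

We use the model of [1], with any number of origin-destination (O-D) pairs and arbitrary meshed grids.

*1) Characterization.* We characterize the policies that eliminate the BPs on every grid while observing the grid only through locational marginal prices (LMPs) at the chargers (Theorem 1). With efficient routing, and when link flows determine loads, these are exactly the policies that fix a charging quota at every bus (Theorem 2). For acyclic road networks and efficient policies of this kind, we also prove a converse to the mitigation theorem of [1] (Theorem 3).

*2) Price of elimination.* With nonnegative generation cost and road capacities varying within a factor $\kappa$, one convex program gives a quota within $(1+\kappa)^2/(4\kappa)$ of the optimum on the unexpanded grid. No policy, however well informed, has a better worst-case guarantee (Theorem 4).

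*3) Price of partial mitigation.* Suppose each cost may rise by at most $\sigma$ times the optimal pre-expansion cost. With nonnegative generation cost, the best worst-case efficiency factor is $(1+\sigma)^2/(4\sigma)$ for $1/2\le\sigma\le1$, and is infinite for $\sigma<1/2$ (Theorem 5). We also show that the static-price search of [1] is NP-hard (Proposition 1).

Section II gives the model and Section III a motivating example. Sections IV and V state the results, and Section VI concludes. Complete proofs are in the appendices.

### B. Related Literature

*1) Classical Braess' Paradox.* Immunity to BP has been characterized through network topology [4] and the structure of strategy sets [5], [6]. Its severity is studied in [7]. These works fix the equilibrium rule and vary the network, whereas we vary the pricing rule.

*2) Pricing in Coupled Systems.* Prices that minimize total cost are developed in [8], [9], and [10] is a recent joint design of tolls and charging prices. The closest work is [1], from which we take the model and the BP types. It gives sufficient policies for some types. We prove necessity and optimal efficiency bounds.

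*3) Monotonicity in Economics.* Requiring that nobody lose from growth is a classical axiom, known to conflict with other efficiency and fairness requirements [11]–[13]. Section III uses an argument of this kind. Proportional bargaining solutions [11] satisfy the axiom when utility can be freely discarded. Here both costs are determined by a single flow.

Theorem 1 uses a revealed-preference argument [14], and its conclusion parallels maximal-in-range mechanisms [15]. The constant in Theorem 4 is that of the Kantorovich inequality, and the upper bound follows the variational-inequality method of [16].

## II. Model

**Notation:** Vector inequalities are componentwise, and
$$k(u)\triangleq\frac{(1+u)^2}{4u}.$$

### A. Coupled System Model

*1) Transportation Network.* Each O-D pair has a positive demand, a fixed energy need per vehicle, and finitely many routes. A route is an O-D path together with one of $n$ charging buses. Let $X$ be the polytope of route flows that meet the demands. A flow $x$ has link flows $y=Ax$ and charging loads $d(x)=Dx\in\mathbb R_+^n$.

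Link $\ell$ costs $\alpha_\ell y_\ell+\beta_\ell$, with $\alpha_\ell>0$ and $\beta_\ell\ge0$. Its capacity is $1/\alpha_\ell$. We write $c^{\rm tr}(x)$ for the route travel costs and
$$\Phi_T(x;\alpha)=\sum_\ell(\alpha_\ell y_\ell^2+\beta_\ell y_\ell).$$

*2) Power Network.* A *grid* is a connected DC network that contains the charging buses and possibly others. It has fixed base loads and line limits $f>0$. Every bus has a generator with cost $\frac12Q_ig_i^2+\mu_ig_i$, where $Q_i>0$ and, as in [1], $\mu_i,g_i\in\mathbb R$.

Let $P(d;f)$ be the optimal dispatch cost under charging loads $d$. It is finite, convex and differentiable in $d$, and nonincreasing in $f$. Its gradient $\lambda=\nabla P(d;f)$ is the vector of LMPs at the charging buses.

*3) Social Costs.* At a *state* $\theta=(\alpha,f)$, set
$$\Phi_P(x)=P(d(x);f),\qquad \Phi_C=\Phi_T+\Phi_P,\qquad \Phi^\star(\theta)=\min_{x\in X}\Phi_C(x).$$
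The state $\theta'$ *expands* $\theta$ if $\alpha'\le\alpha$ and $f'\ge f$.

### B. Pricing Policies and Generalized User Equilibrium

A policy sets route charges $\Pi$. A flow $x$ is a *generalized user equilibrium* (GUE) if every used route minimizes $c^{\rm tr}+\Pi$ within its O-D pair, where $\lambda=\nabla P(d(x);f)$.

**Definition 1 (Feedback and Informed Policies).** A *feedback policy* for a road network is one function $\Pi(x,\lambda,\alpha)$, used on all grids, under which a GUE always exists. An *informed policy* may depend on all data of the coupled system.

We assume no continuity. LMP pricing $D^\top\lambda$, constant prices, and the three system-optimal policies of [1] are feedback policies. One of the latter is the marginal-cost toll $\Pi_T^\star=A^\top\operatorname{diag}(\alpha)Ax$.

The charges $x-x^\circ-c^{\rm tr}(x)$ make any chosen $x^\circ\in X$ the unique GUE. We therefore treat an informed policy as an arbitrary map from states to flows.

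### C. Braess' Paradoxes

**Definition 2 (Elimination).** Let $s\in\{T,P,C\}$. A policy *eliminates type T-$s$* if
$$\Phi_s(x';\theta')\le\Phi_s(x;\theta)$$
whenever $\theta'$ expands $\theta$ with $f'=f$, and $x,x'$ are GUEs at $\theta,\theta'$. It *eliminates type P-$s$* if the same holds for expansions with $\alpha'=\alpha$.

This is the finite version of the derivative test in [1]. The two agree on a box of states whenever equilibrium costs are single-valued and locally Lipschitz.

## III. A Motivating Example

Consider an idealized system with unit demand and two routes. Route 1 costs $1$ in travel and nothing in generation. Route 2 costs nothing in travel and $1$ in generation.

If road 2 is closed, the generation cost is zero. If the line feeding charger 1 is closed instead, the travel cost is zero. With both open, the two costs sum to $1$, however traffic is split. Thus either opening the road raises generation cost by at least $1/2$, or opening the line raises travel cost by at least $1/2$.

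Selfish behavior plays no part in this argument, so correcting incentives cannot remove the paradox. Appendix D realizes the example as a limit of systems in our model.

## IV. Necessary and Sufficient Conditions

Fix a road network and a feedback policy. In this section $\alpha$ ranges over a product of intervals in $(0,\infty)$, line limits are arbitrary, and "eliminates" means *on every grid*.

### A. Menus

The *menu* $\mathcal M(\alpha)$ is the set of flows that are GUEs at $\alpha$ on some grid. Let $\mathcal K(\alpha)=d(\mathcal M(\alpha))$. The next lemma shows that any two flows in a menu can occur before and after a line expansion, in either order.

**Lemma 1 (Realization).** *For all $d,d',\lambda,\lambda'\in\mathbb R^n$ and $\eta>0$, there is a radial grid with line limits $f\le f'$ such that $\nabla P(d;f)=\lambda$, $\nabla P(d';f')=\lambda'$, and*
$$\big|P(d';f')-P(d;f)-\lambda'^\top(d'-d)\big|<\eta.$$

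**Theorem 1 (Characterization of Elimination).** *For a feedback policy, the following hold.*

*(a) For each $s\in\{T,P,C\}$, it eliminates type P-$s$ if and only if, on every grid and at every $\alpha$, every GUE minimizes $\Phi_s$ over $\mathcal M(\alpha)$. For $s=P$, this forces $\mathcal K(\alpha)$ to be compact and convex.*

*(b) It eliminates types T-T and P-T if and only if $\Phi_T(\cdot\,;\alpha)$ has a constant value $t(\alpha)$ on $\mathcal M(\alpha)$, with $t$ nondecreasing.*

*(c) It eliminates types T-P and P-P if and only if every GUE load minimizes $P$ over $\mathcal K(\alpha)$, and $\mathcal K(\alpha)\subseteq\mathcal K(\alpha')$ whenever $\alpha'\le\alpha$.*

A policy therefore eliminates all six types exactly when the conditions in (b) and (c) both hold. The grid receives its cheapest load from a menu that road expansions can only enlarge. Travelers bear the same travel cost whichever load is selected.

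### B. Rigidity

A policy *routes efficiently* if every GUE minimizes $\Phi_T$ among flows with the same charging loads. We say that *link flows determine loads* if $Ax=Ax'$ implies $d(x)=d(x')$ for $x,x'\in X$. This holds, for example, when each charger has an access link used exactly by its customers.

Given $d^\circ\in d(X)$, let $\zeta(\alpha)$ be a Lagrange multiplier of the load constraint in
$$\min\{\Phi_T(x;\alpha):x\in X,\ d(x)=d^\circ\}.\tag{1}$$
Define *quota pricing* by
$$\Pi=\Pi_T^\star+D^\top\big(\zeta(\alpha)+d(x)-d^\circ\big).$$
Its GUEs are the minimizers over $X$ of
$$\Phi_T+\zeta^\top(d-d^\circ)+\tfrac12\|d-d^\circ\|^2,$$
which are exactly the solutions of (1). The value of (1) is nondecreasing in $\alpha$ and independent of $f$, while $\Phi_P=P(d^\circ;f)$. Hence quota pricing eliminates all six types.

**Theorem 2 (Rigidity).** *Suppose a feedback policy routes efficiently.*

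*(a) If it eliminates types P-T and P-P, then at each $\alpha$ its link flows are the same on all grids.*

*(b) Suppose link flows determine loads. The policy eliminates all six types if and only if there is a single $d^\circ$ such that every GUE, on every grid and at every $\alpha$, solves (1).*

Static prices eliminate line-induced BPs in [1] because traffic no longer reacts to the grid. Part (a) shows that every feedback remedy with efficient routing has this feature.

### C. Efficient Policies

Call a policy *efficient* if it routes efficiently and, compared with any of its GUEs, no flow has smaller $\Phi_P$ without larger $\Phi_T$. Every policy with Pareto-optimal GUEs is efficient.

**Theorem 3 (Necessity of System-Optimal Pricing).** *Let the road network be acyclic, and let $\alpha$ range over all positive vectors. For an efficient feedback policy:*

*(a) if it eliminates type P-T, every GUE minimizes $\Phi_T$ over $X$;*

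*(b) if it eliminates type T-P, every GUE minimizes $\Phi_P$ over $X$;*

*(c) if it eliminates types T-C and P-C, every GUE minimizes $\Phi_C$ over $X$.*

These are the three objectives optimized by the policies of [1, Theorem 3]. Under these hypotheses, protecting one system from the other's expansions requires giving it absolute priority.

**Remark 1 (Scope).** On a known grid, an informed policy need not be rigid. For instance, it can use a quota and switch to the travel-optimal flow once no line can bind. The lower bounds below hold for all informed policies, and their proofs do not use Theorems 1–3.

## V. The Price of Mitigation

### A. Complete Elimination

Fix $\kappa>1$ and consider the planning range
$$\Theta=\{(\alpha,f):\underline\alpha\le\alpha\le\kappa\underline\alpha,\ f\ge\underline f\}.$$

**Theorem 4 (Price of Elimination).** *Consider systems with $P(\cdot\,;\underline f)\ge0$ on $d(X)$.*

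*(a) Let $x^\circ$ minimize $\Phi_C$ at the state $\big(\frac{2\kappa}{1+\kappa}\underline\alpha,\underline f\big)$. Quota pricing with $d^\circ=d(x^\circ)$ eliminates all six types and satisfies*
$$\Phi_C\le k(\kappa)\,\Phi^\star(\alpha,\underline f)\quad\text{at every }(\alpha,f)\in\Theta.$$

*(b) For every $R<k(\kappa)$, there is a 2-route 3-bus radial system on which every informed policy that eliminates types T-P and P-T on $\Theta$ has $\Phi_C>R\,\Phi^\star(\alpha,\underline f)$ at some state of $\Theta$.*

*(c) For every finite $R$, there is a 2-route 3-bus radial system with two states, differing in one line limit, such that every informed policy eliminating type P-T has $\Phi_C>R\,\Phi^\star(\theta)$ at one of them.*

Part (c) explains why the benchmark in (a) uses the unexpanded grid. Against that benchmark, elimination is cheap for modest road projects. The loss is at most $1.25\%$ if capacities may grow by a quarter, and at most $12.5\%$ if they may double. For large $\kappa$, the unavoidable factor grows like $\kappa/4$.

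### B. Partial Elimination

We now allow expansions of any size and tolerate bounded cost increases. A policy has *BP severity at most $\sigma$* on a set of states if
$$\Phi_s(x';\theta')-\Phi_s(x;\theta)\le\sigma\,\Phi^\star(\theta),\qquad s\in\{T,P\},$$
whenever $\theta'$ expands $\theta$ and $x,x'$ are the corresponding GUEs.

**Theorem 5 (Severity Versus Efficiency).** *Consider systems and sets of states on which $\Phi_P\ge0$ for all flows.*

*(a) Let $1/2\le\sigma\le1$. Every such system has an informed policy*
$$\Pi=\Pi_T^\star+\omega(\theta)D^\top\lambda,\qquad \frac{\sigma}{1+\sigma}\le\omega(\theta)\le\frac{1+\sigma}{\sigma},\tag{2}$$
*with BP severity at most $\sigma$ and $\Phi_C\le k(\sigma)\Phi^\star(\theta)$ at every state.*

*(b) For these $\sigma$, informed policies of severity at most $\sigma$ cannot guarantee any factor below $k(\sigma)$. For $0\le\sigma<1/2$, they cannot guarantee any finite factor. Both statements hold already for 2-route 3-bus radial systems.*

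Minimizing total cost thus has worst-case severity exactly $1$. Scaling the LMPs by one state-dependent number in $[1/3,3]$ halves this, at a loss of at most $12.5\%$. No further reduction is possible at bounded worst-case loss.

### C. Static Pricing

The static problem in [1, Section V] asks for a constant $\Pi$ in a given box that meets a revenue threshold and satisfies $\partial\Phi_T/\partial\alpha_\ell\ge0$ and $\partial\Phi_P/\partial\alpha_\ell\ge0$ for all $\ell$. Derivatives are taken with the set of used routes fixed. The problem is convex on each critical region, but there may be exponentially many regions.

**Proposition 1 (Hardness of Static Pricing).** *Deciding whether such a $\Pi$ exists is NP-hard, even for parallel roads and a star grid.*

## VI. Conclusion

Charging prices can eliminate all six Braess' paradoxes. For feedback policies that work on every grid and route efficiently, this requires link flows that ignore the grid. With nonnegative generation cost, we found the exact worst-case loss from complete and partial elimination over all informed policies. The corresponding constants for nonlinear travel costs and AC dispatch remain open.

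## Appendices

### A. Test Grids

On a radial grid, the KKT conditions take the following form. Give each bus the marginal cost of its generator as its price. A feasible dispatch is optimal, with these prices as LMPs, if every line whose ends have different prices carries its full limit toward the higher price.

*Star grids.* For any $q_i>0$ and $b_i\in\mathbb R$, some star grid has $\lambda_i=q_id_i+b_i$ for all $d\ge0$. Join each charging bus to a hub by a line of limit $1$, and set $Q_i=q_i$ and $\mu_i=b_i+q_i$. Give the hub a marginal cost below $\min_i b_i$ at output $n$. Each charging bus then imports $1$ and generates $d_i-1$, as required.

In particular, for any $d^\circ$ and $L>0$ there is a *target grid* on which, for $d\ge0$,
$$\lambda=2L(d-d^\circ),\qquad P(d)=L\|d-d^\circ\|^2+\text{const}.$$

**Proof of Lemma 1.** Join each charging bus $i$ to a common hub and to a private leaf, using lines of limit $1$. Give the hub a marginal cost at output $n$ below all entries of $\lambda$ and $\lambda'$. For $\varepsilon>0$, put
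$$e_i=\varepsilon(\lambda_i'-\lambda_i),\qquad r_i=d_i'-d_i-e_i,\qquad m_i=\lambda_i'-\varepsilon r_i.$$
Let $h_i=1$ if $m_i\le\lambda_i$, and $h_i=-1$ otherwise. Choose the generators as follows:

- At bus $i$, take $Q=1/\varepsilon$ and marginal cost $\lambda_i$ at output $d_i-1-h_i$.
- At its leaf, take $Q=\varepsilon$ and marginal cost $m_i$ at output $h_i$.

These outputs satisfy the KKT conditions for load $d$, so the LMPs are $\lambda$.

Now raise the limit of leaf line $i$ to $2+|r_i|$. Increase the output at bus $i$ by $e_i$ and at its leaf by $r_i$. This serves $d'$, and both marginal costs become $\lambda_i'$. The new dispatch is therefore optimal with LMPs $\lambda'$. The cost changes by
$$\sum_i\Big[e_i\frac{\lambda_i+\lambda_i'}2+r_i\frac{m_i+\lambda_i'}2\Big],$$
which tends to $\lambda'^\top(d'-d)$ as $\varepsilon\to0$. ∎

Negative outputs are inessential in these constructions. Adding base loads and shifting $\mu$ makes the outputs positive without changing prices or cost differences.

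### B. Proofs for Section IV

**Proof of Theorem 1.** (a) Write $\Phi_s=w_T\Phi_T+w_P\Phi_P$ with $w_T,w_P\in\{0,1\}$, and suppose type P-$s$ is eliminated. Let $x,x'$ be GUEs at $\alpha$ on possibly different grids, with loads $d,d'$ and LMPs $\lambda,\lambda'$.

The policy sees the grid only through the LMPs. So on the grid of Lemma 1, $x$ is a GUE before the expansion and $x'$ is a GUE after it. Letting $\eta\to0$ gives
$$w_T\big(\Phi_T(x';\alpha)-\Phi_T(x;\alpha)\big)+w_P\lambda'^\top(d'-d)\le0.\tag{3}$$
On the original grid of $x'$, convexity gives $P(d')-P(d)\le\lambda'^\top(d'-d)$. Thus $\Phi_s(x')\le\Phi_s(x)$ on that grid for every $x\in\mathcal M(\alpha)$.

Conversely, suppose GUEs minimize $\Phi_s$ over the menu. If $x,x'$ are GUEs at $(\alpha,f)$ and $(\alpha,f')$ with $f\le f'$, then
$$\Phi_s(x';\alpha,f')\le\Phi_s(x;\alpha,f')\le\Phi_s(x;\alpha,f).$$

For $s=P$, let $d^\circ$ lie in the closed convex hull of $\mathcal K(\alpha)$. Take a GUE on the target grid for $d^\circ$, with load $d'$. By (3), $(d'-d^\circ)^\top(d'-d)\le0$ for all $d\in\mathcal K(\alpha)$, and hence for $d=d^\circ$. So $d^\circ=d'\in\mathcal K(\alpha)$. The bounded set $\mathcal K(\alpha)$ is therefore compact and convex.

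(b) By (a), type P-T is eliminated exactly when $\Phi_T$ is constant on each menu. Given this, eliminating type T-T means that the constant is nondecreasing in $\alpha$.

(c) Suppose both types are eliminated. Minimization over $\mathcal K(\alpha)$ follows from (a). Let $d^\circ\in\mathcal K(\alpha)$ and $\alpha'\le\alpha$. On the target grid for $d^\circ$, every GUE at $\alpha$ has load $d^\circ$. A GUE at $\alpha'$ has no larger generation cost, so its load is also $d^\circ$. Hence $d^\circ\in\mathcal K(\alpha')$.

Conversely, (a) gives type P-P. Enlarging the menu cannot raise the minimum of $P$, which gives type T-P. ∎

**Proof of Theorem 2.** (a) By Theorem 1(a), $\Phi_T$ has a constant value $t(\alpha)$ on $\mathcal M(\alpha)$, and $\mathcal K(\alpha)$ is convex. Let $x,x'\in\mathcal M(\alpha)$ have link flows $y,y'$. Some $x''\in\mathcal M(\alpha)$ has the same load as $(x+x')/2$. Efficient routing gives
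$$t(\alpha)=\Phi_T(x'')\le\Phi_T\Big(\frac{x+x'}2\Big)=t(\alpha)-\frac14\sum_\ell\alpha_\ell(y_\ell-y_\ell')^2.$$
Thus $y=y'$.

(b) If all types are eliminated, (a) shows that each $\mathcal K(\alpha)$ is a single point. For any $\alpha,\alpha'$, Theorem 1(c) places $\mathcal K(\max\{\alpha,\alpha'\})$ inside both $\mathcal K(\alpha)$ and $\mathcal K(\alpha')$. The point $d^\circ$ is therefore independent of $\alpha$, and efficient routing gives (1). The converse was shown before the theorem. ∎

**Proof of Theorem 3.** We use two observations.

*Observation 1.* Suppose $x^\circ$ minimizes $\Phi_T$. On a target grid for $d(x^\circ)$, it also minimizes $\Phi_P$. Every GUE of an efficient policy then has load $d(x^\circ)$, and so has the same two costs as $x^\circ$.

*Observation 2.* If $x^\circ\in X$ is positive on every route, then for any $\alpha$ it minimizes $\Phi_T(\cdot\,;\alpha'')$ for some $\alpha''\ge\alpha$. To see this, ignore links on no route, and let $\varphi$ number the nodes in topological order. For a link $\ell=(u,v)$ and large $N$, set
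$$\alpha''_\ell=\frac{N(\varphi(v)-\varphi(u))-\beta_\ell}{2y^\circ_\ell}\ge\alpha_\ell.$$
The marginal costs $2\alpha''_\ell y^\circ_\ell+\beta_\ell$ telescope along paths. All routes of an O-D pair therefore have the same marginal cost, so $x^\circ$ is optimal.

(a) By Observation 1, $\mathcal M(\alpha)$ contains a minimizer of $\Phi_T$ over $X$. By Theorem 1(a), $\Phi_T$ is constant on $\mathcal M(\alpha)$.

(b) Fix a grid, $\alpha$, and a positive $x^\circ$, and take $\alpha''$ from Observation 2. By efficiency, a GUE at $\alpha''$ has generation cost at most $\Phi_P(x^\circ)$. Since type T-P is eliminated, so does every GUE at $\alpha$. Positive flows are dense in $X$, which proves the claim.

(c) Take $x^\circ$ and $\alpha''$ as in (b), and use the target grid for $d^\circ=d(x^\circ)$ with parameter $L$. Observation 1 and the elimination of type T-C show that every GUE $x$ at $\alpha$ satisfies
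$$L\|d(x)-d^\circ\|^2\le\Phi_T(x^\circ;\alpha'').$$
Letting $L\to\infty$ shows that $\mathcal K(\alpha)$ is dense in $d(X)$.

Now fix any grid and a minimizer $x^\star$ of $\Phi_C$. Choose $x^j\in\mathcal M(\alpha)$ with $d(x^j)\to d(x^\star)$. Hoffman's theorem [17] bounds the distance from a point to a nonempty polyhedron by its constraint violation, times a constant depending only on the constraint matrix. It gives $z^j\in X$ with $d(z^j)=d(x^j)$ and $z^j\to x^\star$.

Efficient routing yields $\Phi_C(x^j)\le\Phi_C(z^j)\to\Phi^\star$. By Theorem 1(a), every GUE costs at most $\Phi_C(x^j)$ for all $j$, and so is optimal. ∎

### C. Proof of Theorem 4(a) and (b)

**Part (a).** Put $\alpha^\circ=\frac{2\kappa}{1+\kappa}\underline\alpha$ and $\delta=\frac{\kappa-1}{\kappa+1}$. Then $|1-\alpha^\circ_\ell/\alpha_\ell|\le\delta$ throughout $\Theta$. The function $F(x)=\beta^\top Ax+P(d(x);\underline f)$ is convex and nonnegative. Optimality of $x^\circ$ gives
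$$F(x)\ge F(x^\circ)-2\sum_\ell\alpha^\circ_\ell y^\circ_\ell(y_\ell-y^\circ_\ell)\qquad(x\in X).$$
Add $\sum_\ell\alpha_\ell y_\ell^2$ to both sides and minimize the right side over each $y_\ell\in\mathbb R$. This yields
$$\Phi^\star(\alpha,\underline f)\ge F(x^\circ)+\sum_\ell\alpha_\ell(y^\circ_\ell)^2\Big[1-\Big(1-\frac{\alpha^\circ_\ell}{\alpha_\ell}\Big)^2\Big]\ge(1-\delta^2)\,\Phi_C(x^\circ;\alpha,\underline f).$$
Quota pricing costs at most $\Phi_C(x^\circ;\alpha,\underline f)$ at $(\alpha,f)$, and $1/(1-\delta^2)=k(\kappa)$. ∎

**Part (b).** We may assume $1\le R<k(\kappa)$.

*Step 1: The roads.* Take two parallel roads with $\beta=0$, $\underline\alpha=(1,1)$, unit demand and unit energy need. Road $i$ charges at bus $i$. If $z$ is the flow on road 1, then
$$\Phi_T=m(\alpha)+(\alpha_1+\alpha_2)(z-a(\alpha))^2,\qquad a(\alpha)=\frac{\alpha_2}{\alpha_1+\alpha_2},\quad m(\alpha)=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}.$$
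At $z=1/2$ the travel cost is $k(\alpha_1/\alpha_2)\,m(\alpha)$. Choose $s\in(1,\kappa)$ with $k(\kappa/s)>R$, and consider
$$\alpha^1=(1,1),\quad\alpha^2=(1,s),\quad\alpha^3=(s,s),\quad\alpha^4=(\kappa,s),\quad\alpha^5=(1,\kappa).$$
These satisfy $\alpha^1\le\alpha^2\le\alpha^3\le\alpha^4$ and $\alpha^2\le\alpha^5$.

*Step 2: The grid.* Fix an integer $N\ge1$. Buses 1 and 2 each have base load $6N+3$, and are joined to a hub by lines with limits $f_1,f_2$. All three generators have cost $\varepsilon g^2/2$. Starting from $\underline f=(1,2)$, consider the increasing sequence of limits formed by the blocks
$$(2j-1,2j),\quad(2j,2j),\quad(2j+1,2j),\qquad j=1,\dots,N.$$
With both lines saturated, the hub generates at most $4N+1$ and each other bus at least $4N+2$. This dispatch is therefore optimal, and
$$\Phi_P=\varepsilon(z-b)^2+\text{const}(f),\qquad b=\frac{1+f_1-f_2}{2}.$$
Within each block, $b$ takes the values $0,\frac12,1$. Choose $\varepsilon$ so small that $0\le\Phi_P\le1/N$ for all flows at all these limits.

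*Step 3: A block with nearly constant travel cost.* Suppose that for every $N$ some policy eliminates types T-P and P-T and has $\Phi_C\le R\,\Phi^\star(\alpha,\underline f)$ on $\Theta$. Its travel cost is then at most $R(m(\alpha)+1/N)$.

For each $\alpha^i$, the travel cost lies in $[0,\kappa]$ and is nonincreasing along the sequence of limits. So in some block, all five travel costs vary by at most $5\kappa/N$.

Pass to a subsequence of $N$ along which the fifteen flows in that block converge. Call the limits at $\alpha^i$ for $b=0,\frac12,1$ respectively $u_i,w_i,v_i$. Then
$$\Phi_T(u_i;\alpha^i)=\Phi_T(w_i;\alpha^i)=\Phi_T(v_i;\alpha^i)\le R\,m(\alpha^i).\tag{4}$$
Eliminating type T-P makes $|z-b|$ nondecreasing in $\alpha$. Hence $\alpha^i\le\alpha^j$ implies
$$u_i\le u_j,\qquad v_i\ge v_j,\qquad|w_i-\tfrac12|\le|w_j-\tfrac12|.\tag{5}$$

*Step 4: Contradiction.* At $\alpha^4$ and $\alpha^5$, the flow $z=1/2$ violates the bound in (4). Since $a(\alpha^4)<1/2<a(\alpha^5)$, convexity gives $u_4<1/2<v_5$. By (5),
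$$u_2\le u_3<\tfrac12<v_2\le v_1.$$
The distinct flows $u_2,v_2$ have equal travel cost, so $u_2+v_2=2a(\alpha^2)>1$. Since $a(\alpha^1)=a(\alpha^3)=1/2$, (4) now gives
$$|w_1-\tfrac12|=v_1-\tfrac12\ge v_2-\tfrac12>\tfrac12-u_2\ge\tfrac12-u_3=|w_3-\tfrac12|.$$
This contradicts (5). Hence, for some $N$, no such policy exists. ∎

### D. Proofs of Theorem 5 and Theorem 4(c)

**Proof of Theorem 5(a).** Write $k=k(\sigma)$. At each state, define the caps
$$\bar t=\min_{x\in X}(\Phi_T+\sigma\Phi_C),\qquad\bar p=\min_{x\in X}(\Phi_P+\sigma\Phi_C).$$
Neither cap increases under an expansion. It suffices to choose $\omega$ at each state so that the GUEs satisfy
$$\bar t-\sigma\Phi^\star\le\Phi_T\le\bar t,\qquad\bar p-\sigma\Phi^\star\le\Phi_P\le\bar p,\qquad\Phi_C\le k\Phi^\star.\tag{6}$$
Indeed, if $\theta'$ expands $\theta$, then
$$\Phi_T(x';\theta')\le\bar t(\theta')\le\bar t(\theta)\le\Phi_T(x;\theta)+\sigma\Phi^\star(\theta),$$
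and likewise for $\Phi_P$.

*Step 1: Some flow meets the three upper bounds.* The set of vectors that dominate $(\Phi_T,\Phi_P,\Phi_C)(x)$ for some $x\in X$ is closed and convex. Suppose it omits $(\bar t,\bar p,k\Phi^\star)$. Strict separation gives $w_T,w_P,w_C\ge0$, not all zero, with
$$c\triangleq\min_{X}\big[(w_T+w_C)\Phi_T+(w_P+w_C)\Phi_P\big]>w_T\bar t+w_P\bar p+w_Ck\Phi^\star\ge0.$$
By symmetry, assume $w_T\ge w_P$. Normalize $w_T+w_C=1$ and put $q=w_P+w_C$, so that $0\le w_C\le q\le1$.

Both costs are nonnegative and $\Phi_T+q\Phi_P\ge c$ on $X$. Therefore
$$\Phi^\star\ge c,\qquad\bar p\ge\sigma c,\qquad\bar t\ge hc,\qquad\text{where }h=\min\{1+\sigma,\sigma/q\}$$
and $\sigma/0=\infty$. Substituting and dividing by $c$ gives
$$1>(1-w_C)h+(q-w_C)\sigma+w_Ck.\tag{7}$$
For fixed $q$, the right side is affine in $w_C\in[0,q]$. Its endpoint values are $h+q\sigma$ and $(1-q)h+qk$.

If $h=1+\sigma$, both values are at least $1$ because $k\ge1$. If $h=\sigma/q$, they are
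$$\sigma(q+1/q)\ge2\sigma\ge1\qquad\text{and}\qquad\sigma/q+qk-\sigma\ge2\sqrt{\sigma k}-\sigma=1.$$
This contradicts (7). So some flow has costs $\hat t\le\bar t$ and $\hat p\le\bar p$ with $\hat t+\hat p\le k\Phi^\star$.

*Step 2: Choice of $\omega$.* Under (2), the route costs are the gradient of $\Phi_T+\omega\Phi_P$, so the GUEs are its minimizers. Strict convexity in the link flows makes these flows unique. The resulting costs $t(\omega)$ and $p(\omega)$ are therefore unique and, by compactness of $X$, continuous in $\omega>0$.

Evaluating the definitions of the caps at a minimizer of $\Phi_C$ gives
$$t(1)\ge\bar t-\sigma\Phi^\star,\qquad p(1)\ge\bar p-\sigma\Phi^\star.$$
If $t(1)\le\bar t$ and $p(1)\le\bar p$, then $\omega=1$ satisfies (6).

Suppose $p(1)>\bar p$. The GUEs for $\omega=(1+\sigma)/\sigma$ attain the minimum defining $\bar p$, so their generation cost is at most $\bar p$. Hence $p(\omega)=\bar p$ for some $\omega\in(1,(1+\sigma)/\sigma]$. Comparing with the flow of Step 1 gives
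$$t(\omega)\le\hat t-\omega(\bar p-\hat p)\le\hat t-(\bar p-\hat p).$$
Thus $t(\omega)\le\bar t$ and $t(\omega)+p(\omega)\le k\Phi^\star$. Also $t(\omega)\ge\Phi^\star-\bar p>t(1)$, so all of (6) holds.

The case $t(1)>\bar t$ is symmetric, with $1/\omega$ in place of $\omega$. ∎

**Proof of Theorem 5(b) and Theorem 4(c).** Fix $p>0$ and let $0<\varepsilon<1$. Take two parallel roads with unit demand and unit energy need, where road $i$ charges at bus $i$. Road 1 has cost $\varepsilon x_1+1$, and road 2 has cost $\alpha_2x_2$.

Buses 1 and 2 each have base load $\varepsilon$, and are joined to a hub by lines with limits $f_1$ and $\varepsilon$. The generation costs are $\varepsilon g^2/2$ at the hub, $g^2/(2\varepsilon)$ at bus 1, and $pg+\varepsilon g^2/2$ at bus 2.

Bus 2 must generate at least $x_2$, so $\Phi_P\ge px_2\ge0$. If $f_1=2$ or $x_1=0$, the hub can supply all of bus 1, and $\Phi_P=px_2+O(\varepsilon)$. If $f_1=\varepsilon$, bus 1 must generate at least $x_1$, so $\Phi_P\ge x_1^2/(2\varepsilon)$. We use three states, of which $\theta'$ expands the other two.

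| State | $\alpha_2$ | $f_1$ | Upper bound on $\Phi^\star$ |
|---|---|---|---|
| $\theta_{\rm road}$ | $1/\varepsilon$ | $2$ | $1+O(\varepsilon)$ |
| $\theta_{\rm line}$ | $\varepsilon$ | $\varepsilon$ | $p+O(\varepsilon)$ |
| $\theta'$ | $\varepsilon$ | $2$ | $\min\{1,p\}+O(\varepsilon)$ |

Suppose that for every $\varepsilon$ a policy achieves $\Phi_C\le R\,\Phi^\star$, with $R$ fixed, and let $\varepsilon\to0$.

- At $\theta_{\rm road}$, the term $x_2^2/\varepsilon$ stays bounded. So $x_2\to0$ and $\Phi_P\to0$.
- At $\theta_{\rm line}$, the term $x_1^2/\varepsilon$ stays bounded. So $x_1\to0$ and $\Phi_T\to0$.
- At $\theta'$, pass to a subsequence with $x_2\to q$. Then $\Phi_T\to1-q$ and $\Phi_P\to pq$.

The efficiency bound at $\theta'$ gives
$$1-q+pq\le R\min\{1,p\}.\tag{8}$$
If the severity is at most $\sigma$, the road expansion and the line expansion give
$$pq\le\sigma,\qquad1-q\le\sigma p.\tag{9}$$

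For $p=1$, adding the inequalities in (9) yields $\sigma\ge1/2$. So no finite $R$ is possible when $\sigma<1/2$.

For $1/2\le\sigma\le1$, take $p=2\sigma/(1+\sigma)\le1$. Then (9) gives $q\le(1+\sigma)/2$, and (8) gives
$$R\ge\frac{1-q(1-p)}p\ge\frac{(1+\sigma)^2}{4\sigma}.$$
This proves Theorem 5(b).

For Theorem 4(c), use only $\theta_{\rm line}$ and $\theta'$. Eliminating type P-T forces $q=1$, which contradicts (8) when $p>\max\{1,R\}$. ∎

### E. Proof of Proposition 1

We reduce from Subset Sum, with positive integers $w_1,\dots,w_m$ and a positive target $W$. Put $\tau=1/(W+2)$.

Take parallel roads $1,\dots,m,a,b$, each with its own bus, and unit demand and energy need. Set $\beta=0$, $\alpha_i=1/w_i$, and $\alpha_a=\alpha_b=1$. Appendix A gives a star grid, with rational data of polynomial size, on which
$$\lambda_i=x_i/w_i,\qquad\lambda_a=x_a,\qquad\lambda_b=2x_b-\tau.$$
Require $\Pi_i\in[0,1]$ and $\Pi_a=\Pi_b=0$, with revenue threshold $0$.

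The common cost $\nu$ of used routes is positive, so roads $a,b$ are used and $x_a=x_b=\nu$. Let $U$ be the set of used roads. Differentiating the equations $\alpha_rx_r+\Pi_r=\nu$ for $r\in U$ and $\sum_{r\in U}x_r=1$ gives
$$\frac{\partial\Phi_P}{\partial\alpha_\ell}=\frac{x_\ell}{\alpha_\ell}(\bar\lambda-\lambda_\ell)\quad(\ell\in U),\qquad\bar\lambda=\frac{\sum_{r\in U}\lambda_r/\alpha_r}{\sum_{r\in U}1/\alpha_r}.$$
These derivatives are all nonnegative only if all used roads have the same LMP. Then $\lambda_a=\lambda_b$ forces $\nu=\tau$, and $x_i=\tau w_i$ on $S=U\setminus\{a,b\}$. Unit demand gives $\sum_{i\in S}w_i=W$.

Conversely, given such a set $S$, put $\Pi_i=0$ on $S$ and $\Pi_i=1$ otherwise. The equilibrium uses exactly $U=S\cup\{a,b\}$, with all travel costs and LMPs on $U$ equal to $\tau<1$. All derivatives of $\Phi_P$ vanish. Locally $\Phi_T=1/\sum_{r\in U}\alpha_r^{-1}$, which is nondecreasing in $\alpha$, and the revenue is $0$. So $\Pi$ is feasible. ∎
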